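# A monotone adversary breaks the MLE for top-$K$ ranking with ties or home advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Orecchia and Ma showed that a reweighted maximum likelihood estimator (MLE) solves top-$K$ ranking when an adversary adds edges to a random comparison graph $G(n,p)$. Later work showed that the Bradley–Terry–Luce (BTL) model needs no reweighting. We show that this improvement fails when the model has one more unknown parameter, for ties or for home advantage. The model is correctly specified, the negative log-likelihood is convex, and the MLE is optimal under uniform sampling. Yet polylogarithmically many extra honest comparisons can make it reverse two items separated by a constant gap. We determine the worst case up to constant factors. With $L$ comparisons per edge, where $np\gtrsim\log n$ and $npL\gtrsim\log^3n$, the worst-case entrywise error of the MLE has order
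$$\sqrt{\frac{\log n}{npL}}+\frac{p^{-1/5}}{npL}$$
whenever this quantity is small. We also find the sharp dependence on the number of added edges. Reweighting removes the second term. For the ordinary BTL estimator, we show that the adversary can magnify an unmodeled home advantage by a factor $p^{-1/3}$, and that this exponent is also sharp.

## 1 Introduction

We study the recovery of the $K$ best of $n$ items from pairwise comparisons. In the BTL model, item $i$ has a score $\theta_i^\star$ and beats item $j$ with log-odds $\theta_i^\star-\theta_j^\star$. Under uniform sampling, each pair is selected with probability $p$ and compared $L$ times. The MLE then has the optimal entrywise error $\sqrt{\log n/(npL)}$ [CS15, CFMW19, CGZ22].

Yang, Chen, Orecchia and Ma [YCOM24] let a *monotone adversary* select further pairs, which are compared honestly. They recovered the optimal rate by reweighting the graph so that it has small degrees and a large spectral gap. They asked whether the weights are needed, and whether their results extend to other ranking models.

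For the BTL model, the weights are not needed. Yang and Ma [YM26] and Han, Luo and Xu [HLX26] bound the error of the unweighted MLE through the spectral gap of the graph, which added edges can only increase.

Comparison data often contain ties, or favor the item that plays at home or is shown first. The standard models add a single parameter, shared by all comparisons, and fit it jointly with the scores [Dav70, DB77, Hun04]. This leads to our question.

> *Can reweighting still be dropped when one shared parameter is estimated along with the scores?*

It cannot: the unweighted MLE then loses a polynomial factor in sample complexity.

### 1.1 Technical challenges

No linearized calculation reveals the failure, because extra comparisons only increase the Fisher information. The failure comes from a second-order effect. Fitting $n$ scores biases the estimate of the shared parameter by about $1/(npL)$. This is far below the entrywise error, so it is harmless under uniform sampling. An adversary must magnify the bias without supplying the information that would correct it.

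For a matching upper bound, we must limit this magnification on every possible graph. The electrical-flow estimate in [YCOM24, Lemma 4] depends on the maximum degree, which the adversary controls. We need a sharp estimate that does not.

### 1.2 Main contributions

**A lower bound.** We construct a *ladder*: a sequence of layers of items, with all pairs in consecutive layers compared. An error $\gamma$ in the shared parameter shifts the fitted scores by about $\gamma$ per layer, and these shifts add up. The ladder is fixed in advance. For $L=1$ and a small constant gap, it forces the MLE to use order $n^{7/6}$ random comparisons (Theorem 1).

**Matching upper bounds.** No adversary does better than the ladder, for any budget of added edges (Theorem 2). The reweighted MLE keeps the optimal rate and needs only $O(n\log^3n)$ random comparisons for a constant gap (Theorem 3).

**Fragility of the BTL guarantee.** The same tools apply to the estimators of [YCOM24, YM26, HLX26] themselves. An unmodeled home advantage of order $p^{1/3}$ can break the unweighted BTL estimator. The reweighted one tolerates order $1/\log n$ (Theorem 4).

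### 1.3 Related work

**Ranking on general graphs.** Entrywise bounds beyond uniform sampling appear in [Che23, YCOM24, LMS26, YM26, HLX26]. These works estimate the scores only. Our Lemma 1 treats the shared parameter as known and adapts the argument of [HLX26]; we do not claim its entrywise bound as new.

**Incidental parameters.** The bias that many nuisance parameters cause in a shared parameter goes back to Neyman and Scott [NS48]. Yan [Yan25] studies it for paired comparisons with covariates. Our contribution is to show that added comparisons turn it into a ranking error, and to find the size of that error.

**Semi-random models and electrical flows.** Monotone adversaries can shift thresholds in community detection [MPW16] and create spurious local minima in matrix completion, where reweighting is again a remedy [CG18]. Here the failing estimator is the unique minimizer of a correctly specified convex loss. Part (a) of our Lemma 2 is a form of the known bound for electrical routing on expanders [KM11, FKPS24]. The proof of that lemma uses level-set iteration in the style of De Giorgi and Stampacchia [Sta65]. Level sets are also used in [YM26, HLX26].

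**Notation.** Graphs are simple, and each edge has an orientation. For $e=(i,j)$ and $f\in\mathbb R^n$, put $\nabla_ef=f_i-f_j$. Given weights $w_e\in[0,1]$, edge functions have norms $\|F\|_q=(\sum_ew_e|F_e|^q)^{1/q}$. Norms of vertex functions are unweighted. The Laplacian $\mathbf L_w$ has quadratic form $\|\nabla f\|_2^2$, and its spectral gap is its least eigenvalue on $\mathbf 1^\perp$. An edge function $F$ is a *circulation* if $\sum_ew_eF_e\nabla_eg=0$ for every test function $g\in\mathbb R^n$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $c,C$ may change between lines. "With high probability" means with probability $1-O(n^{-10})$.

## 2 Main results

### 2.1 Problem formulation

**Semi-random comparison graph.** Let $\mathcal E_{\rm ER}$ contain each pair independently with probability $p$, oriented by a fair coin. An adversary sees these edges and the true parameters. It adds at most $M$ oriented edges on unused pairs, giving an edge set $\mathcal E$. Each edge then receives $L$ independent comparisons. The case $M=\infty$ is the adversary of [YCOM24].

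**Scores and comparisons.** The parameters are $\theta^\star\perp\mathbf 1$ and $h^\star\in\mathbb R$. A comparison on $e=(i,j)$ produces a pair $(Y,Z)$ with probability
$$\exp\{Y\,\nabla_e\theta^\star+Zh^\star-\psi(\nabla_e\theta^\star,h^\star)\}.$$
We consider two models.

- *Ties* [Dav70]. A win for $i$, a tie and a loss are coded as $(1,0)$, $(\frac12,1)$ and $(0,0)$. Here $\psi(x,h)=\log(1+e^{x/2+h}+e^x)$. The orientation has no effect on this model.
- *Home advantage* [DB77]. A win and a loss for the host $i$ are coded as $(1,1)$ and $(0,0)$. Here $\psi(x,h)=\log(1+e^{x+h})$. Setting $h=0$ gives the BTL model.

Let $Y_e,Z_e$ be the averages over the $L$ comparisons on $e$. The weighted MLE minimizes
$$\mathcal L_w(\theta,h)=\sum_{e\in\mathcal E}w_e\{\psi(\nabla_e\theta,h)-Y_e\nabla_e\theta-Z_eh\}$$
over $\mathbf 1^\perp\times\mathbb R$. The unweighted MLE has $w\equiv1$. We write $(\widehat\theta,\widehat h)$ for the minimizer.

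**Top-$K$ recovery.** Let $\Delta_K$ be the gap between the $K$-th and $(K+1)$-th largest scores. The $K$ largest entries of $\widehat\theta$ give the right set if $\|\widehat\theta-\theta^\star\|_\infty<\Delta_K/2$.

We assume $\|\theta^\star\|_\infty,|h^\star|\le B$, and constants may depend on $B$. Put $d=np$. All results use the sampling conditions of [YCOM24, Theorem 1],
$$d\ge C_0\log n,\qquad dL\ge C_0\log^3n,\tag{1}$$
with $C_0$ a sufficiently large constant. The two error scales are
$$\tau=\sqrt{\frac{\log n}{dL}},\qquad \rho_M=\frac1{dL}\left(\frac{\min\{M,nd\}}{d^2}\right)^{1/5}.$$
In particular, $\rho_0=0$ and $\rho_\infty=p^{-1/5}/(npL)$.

### 2.2 The worst-case error of the unweighted MLE

**Theorem 1.** *Fix any $h^\star$ in the tie model, or any $h^\star\ne0$ in the home model. There are constants $B,C_0,C_1,c_1>0$, depending only on $h^\star$, with the following property. Suppose that (1) holds, $1\le K\le n/2$, and*
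$$C_1\tau\le\Delta\le c_1\min\{1,\rho_M\}.$$
*Then there are scores with $\|\theta^\star\|_\infty\le B$ and $\Delta_K=\Delta$, an item $u$ in the top $K$, an item $v$ outside it, and a fixed graph $\mathcal H$ with at most $M$ edges, for which the following holds. If the adversary adds the edges of $\mathcal H$ that lie on unused pairs, then with high probability the unweighted MLE exists and*
$$\widehat\theta_v-\widehat\theta_u\ge\Delta.$$
*In particular, it returns the wrong top-$K$ set, and $\|\widehat\theta-\theta^\star\|_\infty\ge\Delta$.*

**Theorem 2.** *Consider either model and any adversary with budget $M$. Suppose that (1) holds and that $\rho_M$ is at most a small constant. With high probability, the unweighted MLE exists, is unique, and satisfies*
$$\|\widehat\theta-\theta^\star\|_\infty\lesssim\tau+\rho_M.$$

The term $\tau$ is unavoidable for every estimator, by Theorem 3 below. So for $h^\star$ as in Theorem 1 and small $\rho_M$, the gap that the unweighted MLE needs has order exactly $\tau+\rho_M$.

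**Few added comparisons suffice.** Take $L=1$, $d=C_0\log^3n$, $\Delta=c_1$ and $n$ large. Without an adversary, Theorem 2 gives error $O(1/\log n)$ and exact recovery. The budget $M=d^7=O(\log^{21}n)$ gives $\rho_M=1$. That many honest comparisons, added to more than $n$ random ones, make recovery fail.

**A polynomial loss.** Fix a small constant gap and let $M=\infty$. Under (1), the unweighted MLE withstands every adversary if and only if $npL\gtrsim p^{-1/5}$, up to the value of the constant. For $L=1$, the threshold is $n^2p\asymp n^{7/6}$. For $np\asymp\log n$, it is $n^2pL\asymp n^{6/5}/\log^{1/5}n$.

### 2.3 The weighted MLE remains optimal

Put $\omega(x,\gamma)=x^2+\gamma^2$ in the tie model and $\omega(x,\gamma)=(x+\gamma)^2$ in the home model. Fix a small absolute constant $c_0\le1/16$. Weights $w_e\in[0,1]$ are *balanced* if all weighted degrees are at most $2d$ and
$$Q_w(f,\gamma):=\sum_ew_e\,\omega(\nabla_ef,\gamma)\ge c_0d\,(\|f\|_2^2+n\gamma^2)\quad\text{for all }f\perp\mathbf 1,\ \gamma\in\mathbb R.\tag{2}$$

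The algorithm of [YCOM24, Lemma 1] runs in nearly linear time. With high probability, it returns weights in $[0,1]$ with degrees at most $2d$ and spectral gap $\gtrsim d$. In the tie model these weights are balanced, since $2\sum_ew_e=\operatorname{tr}\mathbf L_w\gtrsim nd$. In the home model, (2) is a linear matrix inequality in $w$. The indicator of $\mathcal E_{\rm ER}$ satisfies it with room to spare (Lemma 7), so semidefinite programming finds balanced weights.

**Theorem 3.** *Consider either model and assume (1). For any balanced weights chosen without seeing the outcomes, with high probability the weighted MLE exists, is unique, and satisfies $\|\widehat\theta-\theta^\star\|_\infty\lesssim\tau$.*

*Conversely, let $K\le n/2$ and $0<\Delta\le\tau/2$. Every estimator misses the top-$K$ set with probability at least $1/2$ for some scores with $\Delta_K=\Delta$, even if $M=0$.*

### 2.4 Consequences for the BTL estimator

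Suppose now that the data follow the home model, but the statistician fits the BTL model. The estimate $\widehat\theta^{\rm BTL}$ minimizes $\mathcal L_w(\cdot,0)$.

**Theorem 4.** *Assume (1) and $0<|h^\star|\le1$.*

*(a) Use the weights of [YCOM24]. If $|h^\star|\log n\le c$, then with high probability $\|\widehat\theta^{\rm BTL}-\theta^\star\|_\infty\lesssim\tau+|h^\star|\log n$.*

*(b) Use $w\equiv1$. If $|h^\star|(\log n+p^{-1/3})\le c$, then with high probability*
$$\|\widehat\theta^{\rm BTL}-\theta^\star\|_\infty\lesssim\tau+|h^\star|(\log n+p^{-1/3}).$$

*(c) Suppose that $K\le n/2$ and $C(\tau+|h^\star|\log n)\le\Delta\le c\min\{1,|h^\star|p^{-1/3}\}$, for suitable absolute constants. Then the conclusion of Theorem 1 holds for the unweighted $\widehat\theta^{\rm BTL}$, with $M=\infty$.*

## 3 Two components of the error

We split the error into the error with $h^\star$ known and the change caused by moving $h$. From now on we condition on the graph and the weights, and we assume the event of Lemma 7. Then all the weights we use have spectral gap at least $c_0d$. The weights $w\equiv1$ satisfy (2), since adding edges increases $Q_w$.

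### 3.1 The error with the shared parameter known

**Lemma 1.** *With high probability, $\mathcal L_w(\cdot,h^\star)$ has a unique minimizer $\widetilde\theta=\theta^\star+\delta$ on $\mathbf 1^\perp$, and*
$$\|\delta\|_\infty\lesssim\tau,\qquad \|\nabla\delta\|_4^2\lesssim\frac{\sqrt{n/d}}{L}.$$
*If $w\equiv1$, then also $\|\nabla\delta\|_2^2\gtrsim n/L$.*

The proof is in Appendix B. We work on this event throughout.

### 3.2 The effect of moving the shared parameter

The function $\mathcal L_w(\cdot,h^\star)$ is strictly convex on $\mathbf 1^\perp$ and has a minimizer, so it is coercive. Changing $h$ changes it by a bounded function. Hence $\mathcal L_w(\cdot,h)$ has a unique minimizer $\theta(h)$ for every $h$, and this is smooth in $h$ by the implicit function theorem. Define
$$f(\gamma)=\theta(h^\star+\gamma)-\widetilde\theta,\qquad \mathcal P(h)=\mathcal L_w(\theta(h),h),\qquad S=-\mathcal P'(h^\star).$$
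The second derivative of $\mathcal P$ is a Schur complement of the Hessian of $\mathcal L_w$, so $0\le\mathcal P''\le|\mathcal E|$.

Write $f=f(\gamma)$. Subtracting the two stationarity conditions shows that
$$F_e=\psi_x(\nabla_e\widetilde\theta+\nabla_ef,\,h^\star+\gamma)-\psi_x(\nabla_e\widetilde\theta,h^\star)\tag{3}$$
is a circulation. If $\|f\|_\infty\le1$ and $|\gamma|\le1$, the mean value theorem and Lemma 6 give
$$F_e=a_e\nabla_ef+q_e,\qquad a_e\in[a_0,1],\quad |q_e|\le|\gamma|,\tag{4}$$
for a constant $a_0>0$. The following deterministic lemma bounds the solutions of such equations.

**Lemma 2.** *Suppose that the spectral gap is at least $c_0d$. Let $f\perp\mathbf 1$ be such that $a\nabla f+q$ is a circulation, where $a_e\in[a_0,1]$ and $|q_e|\le1$. Then $\|f\|_\infty\lesssim\log n+r$ in each of these cases:*

*(a) all weighted degrees are at most $2d$, and $r=0$;*

*(b) $w\equiv1$, deleting at most $M$ edges leaves maximum degree at most $2d$, and $r=(M/d^2)^{1/5}$;*

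*(c) $w\equiv1$, $\|f\|_2^2\le n$, and $r=(n/d)^{1/5}$;*

*(d) $w\equiv1$ and $r=(n/d)^{1/3}$.*

In cases (a), (b) and (d), it follows that
$$\|f(\gamma)\|_\infty\lesssim|\gamma|(\log n+r)\qquad\text{whenever }|\gamma|(\log n+r)\le c.\tag{5}$$
Indeed, Lemma 2 applies to $f(\gamma)/|\gamma|$ as long as $\|f(\gamma)\|_\infty\le1$, and it then gives $\|f(\gamma)\|_\infty\le1/2$. Since $f(0)=0$ and $f$ is continuous, the norm never reaches $1$.

The next lemma locates the joint MLE on this path.

**Lemma 3.** *Let $\eta=1/(dL)+\tau/\sqrt n$. Suppose either that $w$ is balanced and $\Lambda=\log n$, or that $w\equiv1$ and $\Lambda=\log n+dL\rho_M$. If $\eta\Lambda\le c$, then with high probability the MLE exists, is unique, and satisfies*
$$|\widehat h-h^\star|\lesssim\eta,\qquad\|\widehat\theta-\widetilde\theta\|_\infty\lesssim\eta\Lambda.$$

**Proof of Theorems 2, 3 and 4(a,b).** In both cases of Lemma 3, $\Lambda\lesssim n^{1/5}$. Also $\log n/(dL)=\tau^2$. So $\eta\Lambda\lesssim\tau$ for balanced weights, and $\eta\Lambda\lesssim\tau+\rho_M$ for $w\equiv1$. Lemmas 1 and 3 now give Theorem 2 and the upper bound in Theorem 3.

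Since $\widehat\theta^{\rm BTL}=\widetilde\theta+f(-h^\star)$, Theorem 4(a,b) follows from Lemma 1 and (5), in cases (a) and (d).

The converse in Theorem 3 is the usual Fano argument [CS15]. For $K\le k\le n$, give score $\Delta$ to the items $1,\dots,K-1,k$, give score $0$ to the rest, and center. Two of these hypotheses differ on at most $2n$ pairs, by at most $2\Delta$ each. Since $\psi_{xx}\le1/4$, their Kullback–Leibler divergence is at most $dL\Delta^2\le\frac14\log n$. There are at least $n/2$ hypotheses, so the claim follows. ∎

## 4 Analysis of the upper bounds

### 4.1 Proof of Lemma 2

Subtract a median from $f$. In case (c) the median has square at most $2$, so the new function has $\|f\|_2^2\le3n$. It suffices to bound $\max f$. The same argument then applies to $-f$, and the oscillation bounds the sup norm of the original function.

Let $U_t=\{i:f_i>t\}$ and $N(t)=|U_t|$, so that $N(t)\le n/2$ for $t\ge0$. If $g$ is supported on at most $n/2$ vertices, the spectral gap gives
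$$\|\nabla g\|_2^2\ge\tfrac12c_0d\,\|g\|_2^2.\tag{6}$$

**Step 1: reaching a small level set.** We find $0\le t_0\lesssim\log n+r$ with
$$N(t_0)\le C'dr^3.\tag{7}$$
In case (d), take $t_0=0$. In case (c), take $t_0=r$; then $N(r)\le3n/r^2=3dr^3$.

In cases (a) and (b), with $M=0$ in case (a), test the circulation against $g=(f-t)_+$. Since $\nabla_ef\,\nabla_eg\ge(\nabla_eg)^2$, we get $a_0\|\nabla g\|_2^2\le\|\nabla g\|_1$. The edges meeting $U_t$ have total weight at most $2dN(t)+M$. Cauchy–Schwarz and (6) therefore give
$$N(t+\ell)\le C\,\frac{N(t)+M/d}{\ell^2}\qquad(t\ge0,\ \ell>0).\tag{8}$$
Choose a constant $\ell$ with $C/\ell^2\le1/4$. After $k$ steps, $N\le4^{-k}n+M/(3d)$. Since $N$ is an integer, $N\le M/d$ after $O(\log n)$ steps. If $M=0$, the proof of the lemma is complete. Otherwise, one more step with $\ell=r$ gives $N\lesssim M/(dr^2)=dr^3$.

**Step 2: a quadratic recursion.** Now $w\equiv1$, and we use that the graph is simple. Put $D=2/a_0$. Let $\partial U_t$ be the set of edges with exactly one end in $U_t$, and define
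$$\Phi(t)=\sum_{e\in\partial U_t}|\nabla_ef|,\qquad \nu(t)=N(t-D)-N(t+D).$$
Testing against the indicator of $U_t$ gives $a_0\Phi(t)\le|\partial U_t|$. So at least half of the edges of $\partial U_t$ have $|\nabla_ef|\le D$. Both ends of such an edge have values in $(t-D,t+D]$, so there are at most $\nu(t)^2/2$ of them. Therefore
$$\Phi(t)\le\nu(t)^2/a_0.$$

Let $t\ge0$ and $\ell\ge2D$. Counting the contribution of each vertex gives $\int_{t+\ell/2}^{t+\ell}\nu\le2DN(t)$. Hence there is a set $J\subset[t+\ell/2,t+\ell]$ of measure $\ell/4$ on which $\nu\le8DN(t)/\ell$.

Let $g_i$ be the measure of $J\cap(-\infty,f_i)$. This function is supported on $U_t$ and equals $\ell/4$ on $U_{t+\ell}$. Moreover,
$$\|\nabla g\|_2^2\le\sum_e|\nabla_eg|\,|\nabla_ef|=\int_J\Phi\lesssim\frac{N(t)^2}{\ell}.$$
By (6),
$$N(t+\ell)\le C\,\frac{N(t)^2}{d\,\ell^3}.\tag{9}$$

**Step 3: iteration.** Set $t_{k+1}=t_k+\max\{2D,C''r2^{-k}\}$, with $C''$ large. If $N(t_k)\le C'dr^38^{-k}$, then (9) gives $N(t_{k+1})\le N(t_k)/8$. By (7) and induction, this holds for every $k$. So $N(t_k)=0$ once $k>\log_8n$. At the first such $k$, we have $t_k\lesssim\log n+r$. ∎

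### 4.2 Proof of Lemma 3

**Expanding the score.** A star on a derivative of $\psi$ denotes its value at $(\nabla_e\theta^\star,h^\star)$. Let $\phi\perp\mathbf 1$ attain
$$I=\min_\phi\sum_ew_e\{\psi^\star_{xx}(\nabla_e\phi)^2+2\psi^\star_{xh}\nabla_e\phi+\psi^\star_{hh}\}.$$
The vector $\phi$ does not depend on the outcomes. By (2) and Lemma 6, we have $I>0$ and
$$Q_w(\phi,1)\lesssim I,\qquad Q_w(f,\gamma)\gtrsim I\gamma^2\quad\text{for all }f,\gamma.\tag{10}$$

Define
$$\mu_e(x)=\nabla_e\phi\;\psi_x(\nabla_e\theta^\star+x,h^\star)+\psi_h(\nabla_e\theta^\star+x,h^\star).$$
The normal equations for $\phi$ say that $\mu_e'(0)=\psi_{xx}^\star\nabla_e\phi+\psi^\star_{xh}$ is a circulation. By stationarity of $\widetilde\theta$, the number $-S$ is the derivative of $\mathcal L_w$ at $(\widetilde\theta,h^\star)$ in the direction $(\phi,1)$. Thus
$$S=\sum_ew_e\{Y_e\nabla_e\phi+Z_e-\mu_e(\nabla_e\delta)\}.$$
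When we expand $\mu_e$ at $0$, the linear terms sum to zero. This leaves
$$S=S_0-\frac12\sum_ew_e\,\mu_e''(\zeta_e)(\nabla_e\delta)^2,\qquad|\zeta_e|\le|\nabla_e\delta|,\tag{11}$$
where $S_0=\sum_ew_e\{Y_e\nabla_e\phi+Z_e-\mu_e(0)\}$ has mean zero.

Both $|\mu_e''|$ and every value of $|Y\nabla_e\phi+Z|$ are $\lesssim\omega(\nabla_e\phi,1)^{1/2}$. This is immediate for ties. In the home model, both are bounded multiples of $|\nabla_e\phi+1|$. Hoeffding's inequality, Cauchy–Schwarz, (10) and Lemma 1 give, with high probability,
$$|S_0|\lesssim\sqrt{I\log n/L},\qquad |S|\lesssim\sqrt{I\log n/L}+\sqrt I\,\|\nabla\delta\|_4^2\lesssim\eta\sqrt{Ind}.\tag{12}$$

**Following the path.** Suppose $S>0$. The case $S<0$ is symmetric, and $S=0$ is immediate. Let $[0,\gamma_1]$ be the largest interval on which
$$\gamma\le1,\qquad\|f(\gamma)\|_\infty\le1,\qquad\mathcal P'(h^\star+\gamma)\le0.$$
For $\gamma$ in this interval, integrate the Hessian along the segment from $(\widetilde\theta,h^\star)$ to $(\widetilde\theta+f,h^\star+\gamma)$. By Lemma 6, (10) and (12),
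$$Q_w(f,\gamma)\lesssim\gamma\{\mathcal P'(h^\star+\gamma)-\mathcal P'(h^\star)\}\le\gamma S\lesssim\eta\sqrt{nd\,Q_w(f,\gamma)}.$$
So $Q_w(f,\gamma)\lesssim nd\eta^2$. By (2), there is $\Gamma=C\eta$ with $\gamma\le\Gamma$ and $\|f\|_2^2\le n\Gamma^2$.

By (4), we can apply Lemma 2 to $f/\Gamma$. Use case (a) for balanced weights, and the better of (b) and (c) for $w\equiv1$. This gives $\|f\|_\infty\lesssim\eta\Lambda$.

The first two constraints are therefore strict at $\gamma_1$, so $\mathcal P'(h^\star+\gamma_1)=0$. This point gives a joint minimizer with the stated bounds. It is unique because (2) makes $\mathcal L_w$ strictly convex on $\mathbf 1^\perp\times\mathbb R$. ∎

## 5 Analysis of the ladder

In this section $w\equiv1$.

### 5.1 The construction

Put $\chi(x)=\psi_{xh}(x,h^\star)/\psi_{xx}(x,h^\star)$. To first order, an error $\gamma$ in $h$ is offset on an edge with score difference $x$ by changing that difference by $-\chi(x)\gamma$. Fix $\alpha\ge0$ with
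$$\chi(2\alpha)+2\chi(-\alpha)\ge1.\tag{13}$$
In the home model $\chi\equiv1$, and we take $\alpha=0$. In the tie model,
$$\chi(x)=-\frac{2e^{h^\star}\sinh(x/2)}{2+e^{h^\star}\cosh(x/2)}.$$
The left side of (13) then tends to $2$ as $\alpha\to\infty$, so a suitable $\alpha=\alpha(h^\star)$ exists.

Let $A\ge1$ be a constant, to be fixed in Lemma 4. Let $m\ge\log n$ be a multiple of $3$, put $s=\lceil Adm^2\rceil$, and assume $ms\le n/2$. Choose disjoint layers
$$V_0=\{u\},\qquad|V_1|=\dots=|V_{m-1}|=s,\qquad V_m=\{v\}.$$
The ladder $\mathcal H$ consists of all edges from $V_t$ to $V_{t+1}$, for $0\le t<m$. It has at most $ms$ vertices and at most $ms^2$ edges.

Let $0<\Delta\le1$. Give score $\Delta$ to $u$ and to $K-1$ items off the ladder. For $t\ge1$, give layer $V_t$ the score $0$, $-2\alpha$ or $-\alpha$ according as $t\equiv0,1$ or $2\pmod3$. Give every other item score $0$, and center.

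Then $\Delta_K=\theta_u^\star-\theta_v^\star=\Delta$, and we may take $B=\max\{2\alpha+1,|h^\star|\}$. Let $x_t$ be the score of $V_t$ minus that of $V_{t+1}$. For small $\Delta$, (13) gives
$$\sum_{t<m}\chi(x_t)\ge m/3-C\Delta\ge m/4.\tag{14}$$

### 5.2 Magnification and bias

The first lemma says that the ladder multiplies an error in $h$ by its length.

**Lemma 4.** *There are constants $A,c_2>0$ such that, on the event of Lemma 1, if $\Delta\le c_2$ then*
$$\frac{f_v(\gamma)-f_u(\gamma)}{\gamma}\ge\frac m8\qquad\text{for all }0<|\gamma|\le\frac{c_2}m.$$

For the second lemma, put $\beta=-\psi_{xxh}(0,h^\star)$. In the tie model, $\beta=e^{h^\star}/(2(2+e^{h^\star})^2)>0$. In the home model, $\beta>0$ if $h^\star>0$. Reversing all orientations changes the sign of $h^\star$ in that model, so we may choose this sign freely.

**Lemma 5.** *Suppose that $\beta>0$ and $dL\log n\le n^{2/5}$. There are constants $c_3,c_4\in(0,1)$ such that, if $\Delta\le c_4$ and $ms^2\le c_4nd$, then with high probability any joint minimizer satisfies*
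$$\widehat h-h^\star\ge\frac{c_3}{dL}.$$

These lemmas explain the exponent. A ladder of length $m$ needs width about $dm^2$ to resist the random edges, and hence about $d^2m^5$ edges. The bias survives while this number is small compared with $nd$. This allows $m\asymp p^{-1/5}$.

**Proof of Theorem 1.** Arrange that $\beta>0$, and take $m=3\lceil8\Delta dL/c_3\rceil$. Since $\Delta dL\ge\tau dL\ge\log^2n$, we have $m\ge\log n$ and $m\asymp\Delta dL$. The bound $\Delta\le c_1\rho_M$ gives
$$ms^2\lesssim d^2(\Delta dL)^5\le c_1^5\min\{M,nd\}.$$
For small $c_1$, it follows that $ms^2\le\min\{M,c_4nd\}$ and $ms\le ms^2/d\le n/2$.

Next, $\tau\le\rho_M\le n^{1/5}/(dL)$ gives $dL\log n\le n^{2/5}$, and hence $\eta\le2/(dL)$. Apply Lemma 3 with budget $ms^2$. This is allowed because $\rho_{ms^2}\lesssim m/(dL)\lesssim\Delta$ is small. Together with Lemma 5, it shows that with high probability the MLE exists and $\widehat\gamma=\widehat h-h^\star$ satisfies
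$$\frac{c_3}{dL}\le\widehat\gamma\le\frac C{dL}.$$
Thus $24\Delta\le m\widehat\gamma\lesssim\Delta$, and Lemma 4 applies for small $c_1$. For large $C_1$, Lemma 1 gives $2\|\delta\|_\infty\le\Delta$. Therefore
$$\widehat\theta_v-\widehat\theta_u\ge-\Delta-2\|\delta\|_\infty+m\widehat\gamma/8\ge\Delta.\tag{15}$$
∎

**Proof of Theorem 4(c).** Arrange that $h^\star=-\gamma<0$, so that $\widehat\theta^{\rm BTL}=\widetilde\theta+f(\gamma)$. Here $\alpha=0$ and $B=1$, so the constants in Lemmas 1 and 4 are absolute. Take $m=3\lceil8\Delta/\gamma\rceil$. The assumptions give $m\ge\log n$, $24\Delta\le m\gamma\le c_2$ and $ms\le2Adm^3\le n/2$. Lemma 4 then gives (15), with $\gamma$ in place of $\widehat\gamma$. ∎

### 5.3 Proof of Lemma 4

Implicit constants in this proof do not depend on $A$. Let $\mathcal H'\subseteq\mathcal H$ be the set of edges actually added. Since $(ms^2/d^2)^{1/5}\lesssim A^{2/5}m$, case (b) of (5) gives
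$$\|f\|_\infty+|\gamma|\le R:=CA^{2/5}m|\gamma|\le1,\tag{16}$$
provided $c_2$ is small in terms of $A$. In particular, (4) holds and $|F_e|\lesssim R$.

**Energy on the ladder.** Test the circulation (3) against the function that equals $f$ on the ladder and $0$ elsewhere. Each edge with both ends on the ladder contributes
$$F_e\nabla_ef\ge\tfrac12a_0(\nabla_ef)^2-C\gamma^2,$$
and there are at most $ms^2+dms\le2ms^2$ such edges. At most $2dms$ edges have exactly one end on the ladder, and each contributes $O(R^2)$. Since $dmsR^2\lesssim ms^2\gamma^2$, we obtain
$$\sum_{e\in\mathcal H'}(|\nabla_ef|+|\gamma|)^2\lesssim ms^2\gamma^2.\tag{17}$$

**A telescoping test function.** Put $b_t=\psi_{xx}(x_t,h^\star)$. Let $g$ vanish off the ladder and equal $g_t$ on $V_t$, where
$$g_1=0,\qquad g_t-g_{t+1}=\frac1{b_t|V_t||V_{t+1}|}.$$
On the inner layers $|g_t|\lesssim m/s^2$, and at the two ends $|g_t|\lesssim1/s$. Hence
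$$d\,\|g\|_1\lesssim dm^2/s\le1/A.\tag{18}$$

For an edge $e\in\mathcal H$ from $V_t$ to $V_{t+1}$, the linearization of $F_e$ is $F_e^0=b_t(\nabla_ef+\chi(x_t)\gamma)$. Summing $F^0_e\nabla_eg$ over these edges gives the mean of $f$ on $V_t$, minus its mean on $V_{t+1}$, plus $\chi(x_t)\gamma$. So
$$T:=\sum_{e\in\mathcal H}F_e^0\,\nabla_eg=f_u-f_v+\gamma\sum_{t<m}\chi(x_t).$$
By (14), it remains to prove $|T|\le m|\gamma|/8$.

**Error terms.** Since $F$ is a circulation,
$$T=-\sum_{e\in\mathcal E_{\rm ER}}F_e\nabla_eg+\sum_{e\in\mathcal H\setminus\mathcal H'}F^0_e\nabla_eg+\sum_{e\in\mathcal H'}(F_e^0-F_e)\nabla_eg.$$
The first two sums run over pairs of the random graph, whose degrees are at most $2d$. By (16) and (18), they are $O(Rd\|g\|_1)=O(R/A)$.

For the third sum, Taylor's theorem and $\|\delta\|_\infty\lesssim\tau$ give
$$|F_e-F_e^0|\lesssim(|\nabla_ef|+|\gamma|)(|\nabla_ef|+|\gamma|+\tau).$$
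The edges at $u$ and $v$ have $\sum|\nabla_eg|\lesssim1$, so they contribute $O(R^2+R\tau)$. The other edges have $|\nabla_eg|\lesssim s^{-2}$. By (17) and Cauchy–Schwarz, they contribute $O(m\gamma^2+m|\gamma|\tau)$. Altogether,
$$|T|\lesssim m|\gamma|\,\big(A^{-3/5}+A^{4/5}m|\gamma|+A^{2/5}\tau\big).$$
Choose $A$ large, then $c_2$ small and $C_0$ large. This gives $|T|\le m|\gamma|/8$. ∎

### 5.4 Proof of Lemma 5

We have $|\mathcal E|\le2nd$. Put
$$\varepsilon^2=\Delta^2+\tau^2+\frac{ms^2}{nd}+\frac{\log n}d.$$
This is as small as we wish for suitable $c_4$ and $C_0$. Only $O(ms^2)$ edges meet the ladder, and all other edges have $|\nabla_e\theta^\star|\le\Delta$. Thus $\|\nabla\theta^\star\|_2\lesssim\varepsilon\sqrt{nd}$.

We claim the same bound for the vector $\phi$ of Section 4.2. Testing its normal equations against $\phi$ gives
$$\|\nabla\phi\|_2^2\lesssim\Big|\sum_e\psi_{xh}^\star\nabla_e\phi\Big|\lesssim\Big|\sum_e\nabla_e\phi\Big|+\|\nabla\theta^\star\|_2\|\nabla\phi\|_2.$$
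The added edges contribute at most $\sqrt{ms^2}\,\|\nabla\phi\|_2$ to $|\sum_e\nabla_e\phi|$. By Lemma 7 and the spectral gap, the random edges contribute at most
$$C\sqrt{d\log n}\,\|\phi\|_1\lesssim\sqrt{n\log n}\,\|\nabla\phi\|_2.$$
Hence $\|\nabla\phi\|_2\lesssim\varepsilon\sqrt{nd}$.

Now use the expansion (11). Lemma 6 gives
$$|\mu_e''(\zeta_e)+\beta|\lesssim|\nabla_e\phi|+|\nabla_e\theta^\star|+\tau.$$
By Cauchy–Schwarz and Lemma 1,
$$S\ge\frac\beta2\|\nabla\delta\|_2^2-C\varepsilon\sqrt{nd}\,\|\nabla\delta\|_4^2-|S_0|\ge(c-C\varepsilon)\frac nL-|S_0|.$$
Taking the zero vector in the definition of $I$ shows that $I\le|\mathcal E|$. So (12) gives $|S_0|\lesssim\sqrt{nd\log n/L}\le n^{7/10}/L$.

It follows that $S\gtrsim n/L$. Since $\mathcal P'(h^\star)=-S$, $\mathcal P'(\widehat h)=0$ and $0\le\mathcal P''\le2nd$, we conclude that $\widehat h-h^\star\gtrsim1/(dL)$. ∎

## 6 Discussion

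The guarantee of [YCOM24] extends to ties and home advantage, but its later improvement to the unweighted MLE does not. Several questions remain.

- *Correcting the bias.* Lemma 4 holds for all small $\gamma$ at once. It therefore applies to any method that estimates $h$ and then fits the scores without weights. A bias correction helps only as far as it reduces the error in $h$. We do not determine how much a correction can achieve.
- *Repeated edges.* The recursion (9) uses that every pair is compared at most $L$ times, as in [YCOM24]. An adversary that may repeat a pair without limit could have a different exponent.
- *Sparser data and constants.* We have kept the condition $npL\gtrsim\log^3n$ and have not optimized constants. Our examples are asymptotic, and the size of the effect in real data is open.

## References

- [CFMW19] Y. Chen, J. Fan, C. Ma, K. Wang. Spectral method and regularized MLE are both optimal for top-$K$ ranking. *Ann. Statist.*, 2019.
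- [CG18] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. COLT, 2018.
- [CGZ22] P. Chen, C. Gao, A. Y. Zhang. Partial recovery for top-$k$ ranking: optimality of MLE and suboptimality of the spectral method. *Ann. Statist.*, 2022.
- [Che23] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
- [CS15] Y. Chen, C. Suh. Spectral MLE: top-$K$ rank aggregation from pairwise comparisons. ICML, 2015.
- [Dav70] R. R. Davidson. On extending the Bradley–Terry model to accommodate ties in paired comparison experiments. *JASA*, 1970.
- [DB77] R. R. Davidson, R. J. Beaver. On extending the Bradley–Terry model to incorporate within-pair order effects. *Biometrics*, 1977.
- [DL22] K. Devriendt, R. Lambiotte. Discrete curvature on graphs from the effective resistance. *J. Phys. Complexity*, 2022.
- [FKPS24] C. Florescu, R. Kyng, M. Probst Gutenberg, S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252.
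- [HLX26] R. Han, Y. Luo, Y. Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- [Hun04] D. R. Hunter. MM algorithms for generalized Bradley–Terry models. *Ann. Statist.*, 2004.
- [KM11] J. Kelner, P. Maymounkov. Electric routing and concurrent flow cutting. arXiv:0909.2859.
- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [LMS26] D. Lee, A. Makur, J. Singh. Entrywise error bounds for spectral ranking with semi-random adversaries. arXiv:2605.23854.
- [MPW16] A. Moitra, W. Perry, A. S. Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.
- [NS48] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- [Sta65] G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 1965.
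- [Tro15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [Yan25] T. Yan. Inference in a generalized Bradley–Terry model for paired comparisons with covariates and a growing number of subjects. arXiv:2507.22472.
- [YCOM24] Y. Yang, A. Chen, L. Orecchia, C. Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445.
- [YM26] Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## A Auxiliary lemmas

**Lemma 6.** *The derivatives of $\psi$ of orders one to four are bounded on $\mathbb R^2$. Those of order two are at most $1/4$ in absolute value. On the set $|x|\le2B+4$, $|h|\le B+1$, the quadratic form of the Hessian of $\psi$ is within constant factors of $\omega$. In particular, $\psi_{xx}\ge a_0>0$ there.*

*Proof.* The derivatives are joint cumulants of $(Y,Z)\in[0,1]^2$. In the tie model the three outcomes are not collinear, so their covariance is positive definite. In the home model, the Hessian form equals $\psi_{xx}\,\omega$. Compactness finishes the proof. ∎

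**Lemma 7.** *With high probability, $\mathcal E_{\rm ER}$ has maximum degree at most $2d$ and spectral gap at least $d/2$, and the in-degree and out-degree of every vertex differ by $O(\sqrt{d\log n})$. On this event, the indicator of $\mathcal E_{\rm ER}$ satisfies (2) with constant $1/8$.*

*Proof.* The degree statements follow from Bernstein's inequality. The gap follows from the matrix Chernoff bound [Tro15, Section 5.3]. Taking the trace of the Laplacian gives $|\mathcal E_{\rm ER}|\ge d(n-1)/4$, which proves (2) for ties. The home model has the additional term $2\gamma\sum_e\nabla_ef$. Its absolute value is at most
$$C|\gamma|\sqrt{d\log n}\,\|f\|_1\le C\sqrt{d\log n}\,(\|f\|_2^2+n\gamma^2),$$
which is absorbed when $C_0$ is large. ∎

**Lemma 8** (Talagrand; see [Led01, Chapter 4]). *Let $X$ have independent coordinates in $[-1,1]$, and let $G$ be convex and $1$-Lipschitz for the Euclidean norm. Then $\mathbb P(|G(X)-\mathbb EG(X)|\ge t)\le Ce^{-ct^2}$, with absolute constants.*

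The next lemma is a variant of the remainder estimate in [HLX26]. Its proof uses a resolvent form of an identity from [DL22].

**Lemma 9.** *Let a graph with weights $W_e\ge0$ have Laplacian $\mathbf L$ and spectral gap $\lambda>0$. Write $\Omega_{ij}=(\mathbf e_i-\mathbf e_j)^\top\mathbf L^\dagger(\mathbf e_i-\mathbf e_j)$. Suppose that $z\perp\mathbf 1$ and that $\nabla z+q$ is a circulation for these weights, where $|q_e|\le\Omega_e$. Then $\|z\|_\infty\lesssim\log n/\lambda$.*

*Proof.* Let $G=(\mathbf L+\lambda\,\mathrm{Id})^{-1}$ and $P=\lambda G$. The matrix $P$ is symmetric, entrywise nonnegative and stochastic. It has norm at most $1/2$ on $\mathbf 1^\perp$. Let $g_i=G_{ii}\in[0,1/\lambda]$. Since $\mathbf L^\dagger\preceq2G$,
$$|(\mathbf Lz)_i|\le\sum_jW_{ij}\Omega_{ij}\le2\sum_jW_{ij}(G_{ii}+G_{jj}-2G_{ij})=4(\mathbf LG)_{ii}-2(\mathbf Lg)_i\le4-2(\mathbf Lg)_i.$$
Multiply by the nonnegative matrix $G$ and use $G\mathbf L=\mathrm{Id}-P$. Entrywise, this gives
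$$|(\mathrm{Id}-P)z|\le\frac4\lambda\mathbf 1-2(\mathrm{Id}-P)g\le\frac6\lambda\mathbf 1.$$
Now $z=\sum_{t<k}P^t(\mathrm{Id}-P)z+P^kz$. Hence $\|z\|_\infty\le6k/\lambda+2^{-k}\sqrt n\,\|z\|_\infty$. Take $k=\lceil\log_2(2\sqrt n)\rceil$. ∎

## B Proof of Lemma 1

Following [HLX26], we compare the minimizer of a surrogate likelihood with the solution of the linearized equation.

**The linear term.** Let $a_e=\psi_{xx}(\nabla_e\theta^\star,h^\star)$ and $\xi_e=Y_e-\mathbb EY_e$. Define $\delta^0\perp\mathbf 1$ by requiring $a\nabla\delta^0-\xi$ to be a circulation. For $y\in\mathbb R^n$,
$$y^\top\delta^0=\sum_ew_e\xi_e\nabla_e(\mathbf L_{wa}^\dagger y).$$
Since $w_e^2\le w_e$ and $a_e\asymp1$, this variable is sub-Gaussian with variance proxy $O(y^\top\mathbf L_w^\dagger y/L)$.

The effective resistances of $\mathbf L_w$ satisfy $\Omega_e\lesssim1/d$ and $\sum_ew_e\Omega_e=n-1$. So with high probability,
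$$\|\delta^0\|_\infty\lesssim\tau,\qquad(\nabla_e\delta^0)^2\lesssim\Omega_e\log n/L\quad\text{for all }e.\tag{19}$$
Also
$$\mathbb E\|\nabla\delta^0\|_4^4\lesssim\sum_ew_e\Omega_e^2/L^2\lesssim n/(dL^2).$$
If $w\equiv1$, then $\delta^0$ has covariance $\mathbf L_a^\dagger/L$. In that case
$$\mathbb E\|\nabla\delta^0\|_2^2\ge\mathbb E\,(\delta^0)^\top\mathbf L_a\delta^0=(n-1)/L.$$

Testing the defining equation against $\delta^0$ gives $\|\nabla\delta^0\|_2\lesssim\|\xi\|_2$. The spectral gap gives $\max_e|\nabla_e\delta^0|\lesssim d^{-1/2}\|\nabla\delta^0\|_2$, and hence $\|\nabla\delta^0\|_4\lesssim d^{-1/4}\|\nabla\delta^0\|_2$. So $\|\nabla\delta^0\|_2$ and $\|\nabla\delta^0\|_4$ are convex functions of the individual outcomes, with Lipschitz constants $O(L^{-1/2})$ and $O(d^{-1/4}L^{-1/2})$. By Lemma 8, with high probability,
$$\|\nabla\delta^0\|_4^2\lesssim\frac{\sqrt{n/d}}L,\qquad\text{and}\qquad\|\nabla\delta^0\|_2\gtrsim\sqrt{n/L}\ \text{ if }w\equiv1.\tag{20}$$

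**The nonlinear correction.** For $|x|\le1$, let
$$\Psi_e(x)=\psi_x(\nabla_e\theta^\star+x,h^\star)-\psi_x(\nabla_e\theta^\star,h^\star).$$
Extend $\Psi_e$ to $\mathbb R$ by its tangent lines at $\pm1$. Then $\Psi_e'\in[a_0,1]$ and $|\Psi_e(x)-a_ex|\lesssim x^2$ everywhere.

The corresponding surrogate loss is strongly convex on $\mathbf 1^\perp$. So there is $\delta\perp\mathbf 1$ for which $\Psi(\nabla\delta)-\xi$ is a circulation. Put $z=\delta-\delta^0$. Subtracting the two equations shows that $a'\nabla z+q$ is a circulation, where
$$a'_e\in[a_0,1],\qquad q_e=\Psi_e(\nabla_e\delta^0)-a_e\nabla_e\delta^0,\qquad|q_e|\lesssim(\nabla_e\delta^0)^2.$$

Apply Lemma 9, after rescaling, with $W=wa'$. These weights have gap $\gtrsim d$ and resistances at least $\Omega_e$. By (19) and (1),
$$\|z\|_\infty\lesssim\frac{\log^2n}{dL}\le\tau.$$
Thus $\|\delta\|_\infty\le C\tau\le1/2$. In this range the surrogate equation is the true stationarity condition. By strict convexity, $\theta^\star+\delta$ is the unique minimizer.

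Finally, testing against $z$ gives
$$\|\nabla z\|_2\lesssim\|q\|_2\lesssim\|\nabla\delta^0\|_4^2\lesssim\frac{\sqrt{n/d}}{L}=\frac{\sqrt{n/L}}{\sqrt{dL}}.$$
Also $\|\nabla z\|_4^2\le2\|z\|_\infty\|\nabla z\|_2\lesssim\sqrt{n/d}/L$. By the triangle inequality, both bounds in (20) pass from $\delta^0$ to $\delta$. ∎
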